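# Counterfactual Distributions from the Entire Quantile Regression Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression is a standard tool for estimating counterfactual distributions. The supporting theory assumes a linear model with a smooth conditional density, and it discards the tail quantiles. We ask how large the error can be when no quantiles are discarded and nothing is assumed about the outcome. For polyhedral designs, which cover discrete covariates, linear terms and linear splines, the Kolmogorov error is at most of order $\rho\log(1/\rho)$. Here $\rho=n^{-1/2}+\eta$, and $\eta$ is the distance of the conditional distribution from the linear quantile model. The logarithm disappears if every vertex of the convex hull of the design is an atom, and otherwise the bound is attained. In contrast, for a polynomial of even degree $m\ge4$ in a uniform covariate, the error can be of order at least $n^{-1/m}$ under correct specification.

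The same methods show when tail trimming can be dropped from inference. For polyhedral designs, the functional central limit theorem and bootstrap validity hold on the usual central regions without any tail condition, and they extend to the whole real line under mild conditions. Over arbitrary bounded designs the critical moment is of order $1/3$. Any higher moment of the outcome makes trimming unnecessary on central regions, and no lower moment does.

## 1. Introduction

Decomposition analysis in economics compares observed outcome distributions with counterfactual ones, such as the wages that women would earn if they were paid like men with the same characteristics. A common estimator, going back to Gosling, Machin and Meghir (2000) and Machado and Mata (2005), fits the regression quantiles of Koenker and Bassett (1978) in one population and pools the fitted values over the covariates of another. Chernozhukov, Fernández-Val and Melly (2013, CFM hereafter) provided the inference theory.

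CFM attach two reservations to this estimator. First, it may approximate poorly when the outcome has mass points or otherwise lacks a smooth density. Second, they restrict the quantile index to $[\varepsilon,1-\varepsilon]$, and they suggest that this cannot be avoided without strong tail assumptions or extrapolation. Trimming confines their results to outcome values that are central for every covariate value. In a Gaussian location model with $\varepsilon=.01$, no such value exists once the regression function ranges over more than 4.66 error standard deviations.

Without covariates neither reservation applies. The untrimmed estimator is then the empirical distribution function, and by the inequality of Dvoretzky, Kiefer and Wolfowitz (1956, DKW) its error is $O(n^{-1/2})$ uniformly over all outcome distributions. The objective of this paper is to find out how much of this guarantee survives when covariates are added. The answer depends on the geometry of the design.

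We give two sets of results. The first allows an arbitrary conditional distribution, which may have atoms, gaps, heavy tails and nonlinear quantiles. For polyhedral designs we prove a finite-sample bound whose constant depends only on the design (Theorem 3.1), and we determine the exact order of the worst-case error (Theorem 3.2). For polynomial designs we show that no comparable bound exists (Theorem 3.3). The key ingredient is Lemma C.1. The conditional rank of a fitted regression quantile, viewed as a function of the covariates, has convex upper and lower level sets. On a polyhedral design, the $L^1$ norm of any such function is controlled by the finitely many moments that quantile regression balances.

The second set concerns inference in a smooth, correctly specified model. We prove functional central limit theorems and bootstrap validity for the untrimmed estimator (Theorem 4.1). We then show that over all bounded designs trimming is sometimes needed even at central outcome values, and that the critical moment is of order $1/3$ (Theorem 4.2).

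The closest earlier result is Theorem 5.1 of CFM, which builds on Chernozhukov, Fernández-Val and Galichon (2010). Later work on related estimators, including Chao, Volgushev and Cheng (2017) and Kato and Sasaki (2026), retains density conditions and a compact set of quantile indices. Bassett and Koenker (1982), Portnoy (1984), Gutenbrunner and Jurečková (1992) and Jurečková, Picek and Schindler (2020) study regression quantile processes, and distribution functions built from them, in location and location-scale models. Chernozhukov (2005) treats tail regression quantiles under extreme value conditions. Angrist, Chernozhukov and Fernández-Val (2006) describe misspecified quantile regression as a least squares approximation with density-dependent weights. We know of no earlier bound for the counterfactual estimator that is uniform over all conditional distributions.

Two ideas come from elsewhere. The distribution-free balancing of conditional ranks by quantile regression underlies the conformal method of Gibbs, Cherian and Candès (2025). For finitely supported designs, Lemma C.1 is essentially the bound on scaled projections of Stewart (1989) and Todd (1990), and our separation argument extends Stewart's to continuous covariates.

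Section 2 describes the setting. Section 3 gives the error bounds, Section 4 gives the inference theory, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Setting

### 2.1. Counterfactual distributions and their estimator

In population $0$ we observe an outcome $Y$ and a vector $X\in\mathbb R^d$ of regressors, which may be transformations of underlying covariates. Let $P$ be the law of $X$, and let $\mathcal X$ be the convex hull of its support. In population $1$ the regressors have law $G$. The counterfactual distribution is
$$F_{\langle0|1\rangle}(y)=\int F_{Y|X}(y|x)\,dG(x).$$

**Condition S.** *(a) $X$ is bounded, its first component is $1$, $\Sigma=E[XX']$ is nonsingular, and $G(\mathcal X)=1$. (b) We observe $n$ i.i.d. copies $(Y_i,X_i)$ of $(Y,X)$, and $n_1$ i.i.d. draws $X_{1i}$ from $G$ with empirical law $\widehat G$.*

Condition S is maintained throughout. For a coefficient curve $b:(0,1)\to\mathbb R^d$, put
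$$F_b(y|x)=\int_0^1 1\{x'b(u)\le y\}\,du .$$
Let $\widehat\beta(u)$ be any measurable selection from the minimizers of $\sum_i(u-1\{Y_i\le X_i'b\})(Y_i-X_i'b)$. We study
$$\widehat F_{Y|X}=F_{\widehat\beta},\qquad \widehat F_{\langle0|1\rangle}(y)=\int \widehat F_{Y|X}(y|x)\,d\widehat G(x).$$
This is the estimator of CFM with $\varepsilon=0$. Some results use the following overlap condition.

**Condition O.** *$G\le MP$ for a finite constant $M$.*

### 2.2. Distance from the linear quantile model

Let $\mathcal B$ be the set of curves $\beta$ such that $u\mapsto x'\beta(u)$ is nondecreasing for every $x\in\mathcal X$. No continuity or integrability is required. Define
$$\eta(\beta)=\int\sup_y|F_{Y|X}(y|x)-F_\beta(y|x)|\,dP(x),\qquad \eta=\inf_{\beta\in\mathcal B}\eta(\beta).$$

If the conditional quantiles are linear only on $[\varepsilon,1-\varepsilon]$, then $\eta\le\varepsilon$. As another example, let a latent wage follow the model with conditional density at most $\bar f$. If the recorded wage is within $\kappa$ of the latent wage except with probability $\nu$, then $\eta\le\bar f\kappa+\nu$. This covers rounding, top coding and a minimum wage.

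### 2.3. Polyhedral designs

**Condition P.** *$P$ is a finite mixture, with positive weights, of laws $P_l$. Each $P_l$ has a density bounded above and away from zero with respect to the uniform law on a simplex $\Delta_l$. The simplices may have any dimensions, including zero.*

Every finitely supported design satisfies Condition P. One may add continuous covariates whose conditional density, given the discrete ones, is bounded above and away from zero on a box or other polytope. These may enter linearly or through linear splines, and may be interacted with the discrete covariates. Powers and products of continuous covariates are excluded.

Under Condition P the set $\mathcal X$ is a polytope. We call the design *anchored* if every vertex of $\mathcal X$ is an atom of $P$. Discrete designs are anchored, whereas a uniformly distributed covariate is not.

The depth $D(x)$ of Tukey (1975) is the infimum of $P(H)$ over closed half-spaces $H$ containing $x$. It is bounded away from zero on compact subsets of the relative interior of $\mathcal X$. For an anchored design it is bounded away from zero on all of $\mathcal X$, because a half-space that meets $\mathcal X$ contains a vertex.

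## 3. Error Bounds for Counterfactual Analysis under General Conditions

In this section the conditional distribution is unrestricted, and the two samples may be dependent. Put $\psi(s)=s$ if the design is anchored, and $\psi(s)=s\log(2+1/s)$ otherwise.

### 3.1. Upper bounds

**Theorem 3.1 (DKW-type inequalities for quantile regression).** *Suppose that Condition P holds. There is a constant $C$, depending only on $P$, such that for every $F_{Y|X}$, all sample sizes and all $t\ge1$, the following hold with probability at least $1-2e^{-t}$.*

*(1) For all $\beta\in\mathcal B$ and $x\in\mathcal X$,*
$$\sup_{y\in\mathbb R}|\widehat F_{Y|X}(y|x)-F_\beta(y|x)|\le C\,\frac{\sqrt{t/n}+\eta(\beta)}{D(x)} .$$

*(2) The conditional distribution satisfies*
$$\sup_{y\in\mathbb R}\int|\widehat F_{Y|X}(y|x)-F_{Y|X}(y|x)|\,dP(x)\le C\psi\big(\sqrt{t/n}+\eta\big).$$

*(3) Under Condition O,*
$$\sup_{y\in\mathbb R}|\widehat F_{\langle0|1\rangle}(y)-F_{\langle0|1\rangle}(y)|\le CM\psi\big(\sqrt{t/n}+\eta\big)+C\sqrt{t/n_1}.$$

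This is our first main result. For a correctly specified model and an anchored design, part (1) is a DKW inequality that holds simultaneously for all conditional distributions. Parts (2) and (3) are oracle inequalities. Quantile regression does not minimize a Kolmogorov distance, yet its error is bounded, up to a logarithm, by the sampling error plus the Kolmogorov distance to the model. In particular, mass points enter the bound only through $\eta$.

### 3.2. Lower bounds

Consider the status quo case, in which $G=P$ and $X_{1i}=X_i$, so that the target is the marginal distribution of $Y$. Define
$$\mathcal R_n(\bar\eta)=\sup\ E\sup_{y}|\widehat F_{\langle0|1\rangle}(y)-F_{\langle0|1\rangle}(y)|,$$
where the outer supremum is over all conditional distributions with $\eta\le\bar\eta$.

**Theorem 3.2 (Exact order of the worst-case error).** *Suppose that Condition P holds.*

*(1) If the design is anchored, then $\mathcal R_n(0)\asymp n^{-1/2}$.*

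*(2) If it is not anchored, then whenever $\rho=n^{-1/2}+\bar\eta$ is small enough,*
$$\mathcal R_n(\bar\eta)\asymp\rho\log(1/\rho).$$
*For $\bar\eta=0$, the order $n^{-1/2}\log n$ is attained by one fixed absolutely continuous outcome that is independent of $X$.*

*All constants depend only on $P$.*

Thus a single irrelevant uniform covariate is enough to destroy the DKW rate, but the loss is only a logarithm. On curved designs the loss can be a power of $n$.

**Theorem 3.3 (Polynomial designs).** *Let $m\ge4$ be even, let $W$ be uniform on $[-1,1]$, and let $X=(1,W,\dots,W^m)'$. Then $\mathcal R_n(0)\ge cn^{-1/m}$ for some $c>0$ and all large $n$. This lower bound holds in the scale model $Y=W^mU$, where $U$ is uniform on $(0,1)$ and independent of $W$.*

**Remark 3.1.** Wage equations, including the one in CFM, often contain a quartic in experience. For a uniform covariate, a quartic has worst-case error at least of order $n^{-1/4}$. A linear spline with the same number of coefficients has worst-case error of order $n^{-1/2}\log n$. Each statement refers to the case where the respective model is correct. If experience is recorded in whole years, the quartic design is discrete and Theorem 3.1 applies, but its constant may be large.

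## 4. Inference Theory without Trimming under Primitive Conditions

### 4.1. Preliminaries on sampling and the bootstrap

**Condition QR.** *$F_{Y|X}=F_\beta$, where $\beta$ is continuously differentiable on $(0,1)$ and $x'\dot\beta(u)>0$ for all $x\in\mathcal X$ and $u\in(0,1)$.*

For bounded regressors, this is implied by the corresponding condition of CFM when the latter holds for every $\varepsilon$. It requires linearity in the tails, but it does not restrict their shape.

**Condition SM.** *$n/n_1\to s_1\in[0,\infty)$. Either the two samples are independent, or $X_{1i}=g(X_i)$ for a known measurable map $g$.*

**Condition EB.** *The bootstrap weights $\zeta_1,\dots,\zeta_n$ are exchangeable, nonnegative and independent of the data, and $\sup_nE\zeta_1^3<\infty$. Their sample mean $\bar\zeta$ and their sample variance tend to $1$ in probability. An independent second sample receives independent weights of the same kind. A transformed sample receives the same weights.*

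Let $\widehat F^*_{\langle0|1\rangle}$ be the estimator computed from the weighted samples. Let $B$ be the centered Gaussian process with $E[B(u)B(\tilde u)']=(\min(u,\tilde u)-u\tilde u)\Sigma$. Let $\mathbb G_1$ be an independent $G$-Brownian bridge. Define
$$J(u)=E\Big[\frac{XX'}{X'\dot\beta(u)}\Big],\qquad Z(u,x)=\frac{x'J(u)^{-1}B(u)}{x'\dot\beta(u)},\qquad Z(0,x)=Z(1,x)=0,$$
$$\bar Z(y)=\int Z(F_\beta(y|x),x)\,dG(x)+\sqrt{s_1}\,\mathbb G_1(F_\beta(y|\cdot)).$$

We say that *untrimmed inference is valid on $\mathcal Y\subseteq\mathbb R$* if $\bar Z$ is a tight Gaussian process with continuous paths on $\mathcal Y$ and, in $\ell^\infty(\mathcal Y)$,
$$\sqrt n(\widehat F_{\langle0|1\rangle}-F_{\langle0|1\rangle})\rightsquigarrow\bar Z,\qquad \sqrt n(\widehat F^*_{\langle0|1\rangle}-\widehat F_{\langle0|1\rangle})\rightsquigarrow_{\mathbb P}\bar Z .$$
Here $\rightsquigarrow_{\mathbb P}$ denotes weak convergence conditional on the data, in probability.

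We call $\mathcal Y$ *central* if $c_0\le F_\beta(y|x)\le1-c_0$ on $\mathcal Y\times\mathcal X$ for some $c_0>0$. These are the regions for which the trimmed estimator is designed.

### 4.2. Inference for polyhedral designs

Write $\bar u=\min(u,1-u)$.

**Theorem 4.1 (Validity of untrimmed counterfactual analysis).** *Suppose that Conditions P, QR, SM and EB hold. Untrimmed inference is valid*

*(a) on every central region, if Condition O holds;*

*(b) on $\mathbb R$, if $\int D^{-1}dG<\infty$;*

*(c) on $\mathbb R$, if Condition O holds and $A^{-1}\bar u^{A}\le x'\dot\beta(u)\le A\bar u^{-A}$ for some $A>0$, all $u\in(0,1)$ and all $x\in\mathcal X$.*

Cases (a) and (b) involve no tail condition. Case (b) covers every anchored design, and every $G$ with compact support in the relative interior of $\mathcal X$. In case (c) the exponent $A$ is arbitrary, so Gaussian tails and Pareto tails of any index are allowed. Results for quantile effects and other Hadamard differentiable functionals follow by the delta method, as in Section 4 of CFM.

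### 4.3. Inference for arbitrary designs

**Theorem 4.2 (The critical moment for trimming).**

*(1) Suppose that Conditions O, QR, SM and EB hold, and that $E|Y|^p<\infty$ for some $p>1/3$. Then untrimmed inference is valid on every central region.*

*(2) For every $p\in(0,1/3)$ there is a status quo model with $X=(1,W,W^2)'$ that has the following properties. Condition QR holds, the conditional density is bounded and uniformly continuous, $E|Y|^p<\infty$, and $F_{Y|X}(0|x)=1/2$ for all $x$. Nevertheless,*
$$\sqrt n\big(\widehat F_{\langle0|1\rangle}(0)-F_{\langle0|1\rangle}(0)\big)\to_{\mathbb P}-\infty .$$

Part (1) covers polynomials, splines of any order and Cauchy outcomes. In part (2) the trimmed estimator is root-$n$ asymptotically normal by the theorem of CFM. Their concern about the tails is therefore justified, but on central regions it applies only to outcomes with no moment of order above one third.

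## 5. Conclusion and directions for future work

On polyhedral designs, the quantile regression estimator of a counterfactual distribution keeps the distribution-free accuracy of the empirical distribution function, up to a logarithm whose presence we characterize. It is also stable under misspecification.

Several questions remain open. Our constants come from a compactness argument, so their dependence on $d$ is not quantified. Theorem 3.3 gives only a lower bound, and Theorem 4.2 omits the boundary case $p=1/3$. Finally, the logarithmic and polynomial losses are proved for this estimator, and other estimators may avoid them.

## Appendix A. Notation

We write $Pf=\int f\,dP$, holding estimated quantities fixed. The letters $c,C$ denote positive constants that may change from line to line. In Lemmas B.1–B.2 and Appendices C–D they depend only on $P$, unless indicated otherwise. Elsewhere they may also depend on the fixed model and on the moment bound in Condition EB. VW refers to van der Vaart and Wellner (1996), whose conventions on measurability we follow.

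Affine functions on $\mathcal X$ have the form $x'b$, and the norms $\|b\|$, $\max_{\mathcal X}|x'b|$ and $P|X'b|$ are equivalent. A bounded Borel function $r$ on $\mathcal X$ is *quasi-linear* if $\{r>t\}$ and $\{r<t\}$ are convex for every $t$. Their complements are then convex too.

Given $\beta\in\mathcal B$, put $\delta_u=\widehat\beta(u)-\beta(u)$, $\mu(u)=E[X]'\beta(u)$, and
$$S_{u,y}=\big\{x\in\mathcal X:\ 1\{x'\widehat\beta(u)\le y\}\ne1\{x'\beta(u)\le y\}\big\}.$$
Then
$$|\widehat F_{Y|X}(y|x)-F_\beta(y|x)|\le\int_0^11\{x\in S_{u,y}\}\,du. \tag{A.1}$$
For a nondecreasing function $f$ on an interval $I$, Fubini's theorem gives
$$\int_{\{u:\,u\pm h\in I\}}[f(u+h)-f(u-h)]\,du\le2h\,(\sup_If-\inf_If). \tag{A.2}$$

## Appendix B. Tools

Let $I_{b,v}=1\{Y<X'b\}+1\{Y=X'b,\ X'v>0\}$, and let $\mathbb E_n$ denote the sample mean. The directional derivatives of the objective are nonnegative at a minimizer, so
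$$\mathbb E_n[(I_{\widehat\beta(u),v}-u)X'v]\ge0\quad\text{for all }v. \tag{B.1}$$
Put $\xi_n=\sup_{b,v,u}\|(\mathbb E_n-E)[(I_{b,v}-u)X]\|$. The events $\{I_{b,v}=1\}$ form a VC class whose index depends only on $d$. Hence $E\xi_n\le Cn^{-1/2}$ (VW, Theorem 2.14.1). By the bounded differences inequality, $\xi_n\le C\sqrt{t/n}$ with probability at least $1-e^{-t}$ for $t\ge1$.

**Lemma B.1 (Conditional ranks).** *Let $\beta\in\mathcal B$ and $h>h_0:=\xi_n+\eta(\beta)\max_{\mathcal X}\|x\|$. For each $u$ there is a quasi-linear function $R_u$ with*
$$F_\beta(x'\widehat\beta(u)-|x)\le R_u(x)\le F_\beta(x'\widehat\beta(u)|x),\qquad x\in\mathcal X, \tag{B.2}$$
*such that $r_u:=R_u-u$ and $z_u:=P[r_uX]$ satisfy $\|z_u\|\le h$.*

**Proof.** Put $b=\widehat\beta(u)$, and let $F^-\le F^+$ be the two bounds in (B.2). For a unit vector $v$, let $R^v$ equal $F^+$ where $x'v>0$ and $F^-$ elsewhere. Then $R^v(x)$ differs from $E[I_{b,v}|X=x]$ by at most $\sup_y|F_{Y|X}(y|x)-F_\beta(y|x)|$. So (B.1) gives $v'P[(R^v-u)X]\ge-h_0$. By separation, the convex set $\{P[(R-u)X]:F^-\le R\le F^+\}$ is within distance $h_0$ of the origin.

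Now minimize $PR^2+N\|P[(R-u)X]\|^2$ over the closed convex set $\{F^-\le R\le F^+\}\subset L^2(P)$. At the minimizer, $z=P[(R-u)X]$ satisfies $\|z\|^2\le h_0^2+1/N$, which is at most $h^2$ for large $N$. The first order condition gives, $P$-almost everywhere,
$$R(x)=\operatorname{median}\{F^-(x),\,x'a,\,F^+(x)\},\qquad a=-Nz.$$
Define $R_u$ by this formula on all of $\mathcal X$.

For $t\in(0,1)$, let $A_t$ be the set of $x\in\mathcal X$ with $(x'\beta(t),t)\le(x'b,x'a)$ in lexicographic order. These sets are convex, have convex complements, and decrease in $t$. Moreover $R_u(x)=\int_0^11\{x\in A_t\}dt$. Hence $\{R_u>t\}=\bigcup_{s>t}A_s$ and $\{R_u<t\}=\bigcup_{s<t}A_s^c$ are convex for $t\in[0,1]$. ∎

When $F_\beta(\cdot|x)$ is continuous, (B.2) determines $R_u(x)$, and we use the same definition for bootstrap estimators. Two direct consequences of (B.2) are
$$t<R_u(x)\Rightarrow x'\beta(t)\le x'\widehat\beta(u),\qquad t>R_u(x)\Rightarrow x'\beta(t)\ge x'\widehat\beta(u), \tag{B.3}$$
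$$x\in S_{u,y}\ \Rightarrow\ F_\beta(y|x)\text{ lies weakly between }u\text{ and }R_u(x). \tag{B.4}$$

**Lemma B.2 (Coefficients).** *For any design, $P[|r_u|\,|X'\delta_u|]\le\|z_u\|\|\delta_u\|$. There is a constant $C_1$ such that, whenever $0<h<\bar u$ and $h\ge C_1\|z_u\|$,*
$$\|\delta_u\|\le C[\mu(u+h)-\mu(u-h)].$$

**Proof.** By (B.3), $r_u(x)x'\delta_u\ge0$, which gives the first claim. Let $\omega=\max_{\mathcal X}x'[\beta(u+h)-\beta(u-h)]$. The function being maximized is nonnegative, so equivalence of norms gives $\omega\le C[\mu(u+h)-\mu(u-h)]$. If $|x'\delta_u|>\omega$, then $|r_u(x)|\ge h$ by (B.3). With $c_1=\min_{\|v\|=1}P|X'v|$, it follows that $h(c_1\|\delta_u\|-\omega)\le\|z_u\|\|\delta_u\|$. Take $C_1=2/c_1$. ∎

Put $u_n=\max(\bar u,n^{-1/3})$.

**Lemma B.3 (Linearization).** *Let $Y=X'\beta(U)$, where $\beta\in\mathcal B$ and $U$ is uniform and independent of $X$. Suppose that $F_\beta(\cdot|x)$ is continuous for $P$-almost all $x$. Let the weights equal one or satisfy Condition EB, and put*
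$$B_n(u)=\bar\zeta^{-1}n^{-1/2}\sum_i\zeta_i(1\{U_i\le u\}-u)X_i .$$

*(1) For each $a\in(0,1/2)$ there are $\Lambda_n\ge1$ with $\Lambda_n=O_{\mathbb P}(1)$ such that $\|z_u\|\le\Lambda_nn^{-1/2}u_n^a$ for all $u$.*

*(2) For nonrandom $t_n\in[n^{-1/3},1]$, we have $\sqrt nz_u+B_n(u)=O_{\mathbb P}(\sqrt{t_n}\log(e/t_n))$, uniformly over those $u$ for which $P|r_u|\le t_n$.*

**Proof.** We use the following case of Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). For a VC class of events $A$, each of probability at most $t$, and $L=\log(e/t)$,
$$E\sup_A\|k(\mathbb E_k-E)[1_AX]\|\le C(\sqrt{ktL}+L).$$
Put $\mathbb G_nf=n^{-1/2}\sum_i\zeta_i(f_i-Ef)$. As in the usual multiplier inequalities (VW, Section 2.9), write $\zeta_i=\int_0^\infty1\{\zeta_i>s\}ds$ and apply the bound conditionally on the weights. The third moment bound gives $\int_0^\infty E(\#\{i:\zeta_i>s\})^{1/2}ds\le C\sqrt n$ and $E\max_i\zeta_i\le Cn^{1/3}$. Therefore
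$$E\sup_A\|\mathbb G_n[1_AX]\|\le C\sqrt t\log(e/t)\qquad\text{for }t\ge n^{-1/3}. \tag{B.5}$$
Summing over dyadic $t$ shows that $\|\mathbb G_n[1_AX]\|/\max(\mathbb P(A),n^{-1/3})^a=O_{\mathbb P}(1)$, uniformly over any VC class.

The weighted version of (B.1) reads
$$\bar\zeta\sqrt n\,v'z_u\ge-v'\mathbb G_n[(I_{\widehat\beta(u),v}-u)X]\quad\text{for all }v.$$
Taking $v=-z_u$ first gives $\sup_u\|z_u\|=O_{\mathbb P}(n^{-1/2})$. For $u\le1/2$, the event $\{I_{\widehat\beta(u),v}=1\}$ has probability $PR_u\le u+\|z_u\|$. This is at most $2u_n$ for all such $u$, with probability tending to one. Claim (1) follows, using complements for $u>1/2$.

For (2), note that $I_{\widehat\beta(u),v}$ and $1\{U\le u\}$ differ on an event of probability $P|r_u|$. Apply (B.5) to the two set differences and take $v=-(\sqrt nz_u+B_n(u))$. ∎

By (B.5), $B_n$ is asymptotically equicontinuous. With unit weights, $B_n\rightsquigarrow B$.

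## Appendix C. Proof of Theorem 3.1

### C.1. Key ingredient: an $L^1$ inequality for quasi-linear functions

**Lemma C.1.** *Under Condition P there is $\chi<\infty$ such that every quasi-linear $r$ satisfies*
$$\sup_{x\in\mathcal X}D(x)|r(x)|\le P|r|\le\chi\|P[rX]\|.$$
*Moreover, $D(x)\ge c\prod_i\lambda_i(x)$ on $\Delta_l$, where the $\lambda_i$ are the barycentric coordinates. In particular, $PD^{-\gamma}<\infty$ for every $\gamma\in(0,1)$.*

**Proof.** Let $V$ be the set of all vertices of the simplices. For a convex set $K\subseteq\mathcal X$, $v\in K\cap V$ and $w\in V$, put
$$t_K(v,w)=\sup\{t\in[0,1]:v+t(w-v)\in K\}.$$
For $\theta\in(0,1)$, let $K^\theta$ be the convex hull of the finitely many points $v+\theta t_K(v,w)(w-v)$. Taking $w=v$ shows that $K^\theta$ contains $K\cap V$.

*Step 1. (Barycenters.)* We show that there is $\theta<1$ with the following property. If $A\subseteq K$ is a convex Borel set with convex complement in $\mathcal X$, and $P(A)>0$, then $E[X|X\in A]\in K^\theta$. By convexity, it suffices to treat one component with $P_l(A)>0$.

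By separation within $\Delta_l$, there is a nonzero affine function $\ell$ on $\Delta_l$ with $\{\ell>0\}\subseteq A\cap\Delta_l\subseteq\{\ell\ge0\}$. Thus $A$ agrees $P_l$-almost everywhere with the polytope $\Pi=\{x\in\Delta_l:\ell(x)\ge0\}$, which has the same dimension as $\Delta_l$. Let $\bar x$ be its barycenter under $P_l$.

Every affine $g\ge0$ on $\Pi$ satisfies $g(\bar x)\ge c\max_\Pi g$, for a constant $c\in(0,1)$. Indeed, $g\ge\frac12\max_\Pi g$ on the copy of $\Pi$ shrunk by one half toward a maximizer. Let $\bar v$ be the average of the vertices of $\Delta_l$ at which $\ell>0$. Then every such $g$ is nonnegative at $p=(\bar x-c\bar v)/(1-c)$, so $p\in\Pi$.

The polytope $\Pi$ is the convex hull of the segments $[v,w]\cap\Pi$, where $v,w$ are vertices of $\Delta_l$ and $\ell(v)>0$. Each segment lies in $A$, except possibly for its far endpoint. Hence $p$ is a convex combination
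$$p=\sum\alpha_{vw}\,[v+t_{vw}(w-v)],\qquad 0\le t_{vw}\le t_K(v,w).$$
In $\bar x=(1-c)p+c\bar v$, the second term gives weight at least $c/d$ to each vertex with $\ell(v)>0$. Merge the portion $(c/d)\alpha_{vw}$ of this weight with the $(v,w)$ term of $(1-c)p$. The merged point is $v+\theta t_{vw}(w-v)$, where $\theta=(1-c)/(1-c+c/d)$. Thus $\bar x\in K^\theta$.

*Step 2. (Separation.)* We show that $\operatorname{dist}(K^\theta,L^\theta)\ge c_*>0$ for all disjoint convex sets $K,L$ that meet $V$. Suppose instead that the distance tends to zero along $(K_j,L_j)$. Pass to a subsequence on which $K_j\cap V$ and $L_j\cap V$ are constant and all the numbers $t_{K_j}(v,w)$ and $t_{L_j}(v,w)$ converge. Then $K_j^\theta$ and $L_j^\theta$ converge to polytopes $K_\infty$ and $L_\infty$ that intersect.

A generator of $K_\infty$ has the form $v+\theta t(w-v)$, with $t=\lim_j t_{K_j}(v,w)$. Either $t=0$, or $\theta t<t_{K_j}(v,w)$ eventually. In both cases the generator belongs to $K_j$ for all large $j$. So $K_\infty\subseteq K_j$, and likewise $L_\infty\subseteq L_j$, for large $j$. This contradicts disjointness.

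*Step 3. (The $L^1$ bound.)* Put $z=P[rX]$ and $a^\pm=Pr^\pm$. The first coordinate of $z$ gives $|a^+-a^-|\le\|z\|$, so we may assume that both $a^\pm$ are positive. Since $r^+=\int_0^\infty1\{r>t\}dt$, Step 1 gives $P[r^+X]=a^+x^+$ with $x^+\in\{r>0\}^\theta$. Likewise $P[r^-X]=a^-x^-$ with $x^-\in\{r<0\}^\theta$. Now
$$z=a^+(x^+-x^-)+(a^+-a^-)x^-.$$
Step 2 yields $c_*a^+\le C\|z\|$, and hence $P|r|\le\chi\|z\|$.

*Step 4. (Depth.)* Let $r(x)=t>0$. Any compact subset of the convex set $\{r<t\}$ has a compact convex hull that misses $x$. It is therefore disjoint from some closed half-space containing $x$. By inner regularity, $P(r\ge t)\ge D(x)$, so $tD(x)\le P|r|$. The case $r(x)<0$ is symmetric.

Finally, let $x\in\Delta_l$ lie in a half-space $\{\ell\ge0\}$, and label the vertices so that $v_0$ maximizes $\ell$. The half-space contains every point of $\Delta_l$ whose coordinates satisfy $\lambda_i\le\lambda_i(x)$ for all $i\ge1$. These points have probability at least $c\prod_i\lambda_i(x)$. ∎

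### C.2. Proof of Theorem 3.1

Work on the event $\xi_n\le C\sqrt{t/n}$, and fix $\beta\in\mathcal B$. By Lemmas B.1 and C.1, for all $u$,
$$\sup_xD(x)|r_u(x)|\le P|r_u|\le h_1:=C\big(\sqrt{t/n}+\eta(\beta)\big).$$
Part (1) follows from (A.1) and (B.4). For anchored designs, part (2) follows from part (1).

For other designs, fix $y$ and a component $P_l$, and let $v_0,\dots,v_k$ be the vertices of $\Delta=\Delta_l$. Fix affinely independent points $p_0,\dots,p_k$ in the relative interior of $\Delta$. They have positive depth, so $|r_u(p_i)|<h:=Ch_1$ for a suitable $C\ge1$. Put $e(u)=P_l(S_{u,y})$. We show that
$$\int_0^1e(u)\,du\le Ch\log(2+1/h). \tag{C.1}$$
Part (2) then follows from (A.1) and the triangle inequality, by summing over $l$ and letting $\eta(\beta)\downarrow\eta$. We may assume that $h<1/2$.

Write $\|g\|_\Delta=\max_\Delta|g|$. Every nonzero affine $g$ on $\Delta$ satisfies
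$$P_l(|g|\le s)\le Cs/\|g\|_\Delta . \tag{C.2}$$
Indeed, if $s<\|g\|_\Delta/2$ and the set is nonempty, then the gradient of $g$ has length at least $c\|g\|_\Delta$, so the set lies in a slab of width $Cs/\|g\|_\Delta$.

*Step 1. (Three ranges of $u$.)* Put $g_u(x)=x'\beta(u)-y$ and $\widehat g_u(x)=x'\widehat\beta(u)-y$. Let $M^\pm(u)=\max_\Delta(\pm g_u)$ and $\kappa=\inf_u\|g_u\|_\Delta$. Since $M^+$ is nondecreasing and $M^-$ is nonincreasing,
$$\min(M^+(u),M^-(u))\le\kappa\quad\text{for every }u.$$
The sets $I^\pm=\{u:M^\pm(u)>\kappa/h\}$ are therefore disjoint upper and lower intervals, possibly empty. Let $I$ be the interval between them.

*Step 2. (The middle range.)* All $u\in I$, apart from a set of measure at most $2h$, satisfy $u\pm h\in I$. For these $u$, (B.3) gives $g_{u-h}(p_i)\le\widehat g_u(p_i)\le g_{u+h}(p_i)$. Hence
$$\|\widehat g_u-g_u\|_\Delta\le C\sum_i\omega_i(u),\qquad\omega_i(u)=g_{u+h}(v_i)-g_{u-h}(v_i).$$
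If $\kappa=0$, the right side vanishes and $e(u)=0$.

If $\kappa>0$, put $\phi(s)=\int_0^s(\kappa+|a|)^{-1}da$. On $S_{u,y}\cap\Delta$ we have $|g_u|\le\|\widehat g_u-g_u\|_\Delta$. Also $2\|g_u\|_\Delta\ge\kappa+|g_u(v_i)|$. So (C.2) gives
$$e(u)\le C\sum_i\min\Big\{1,\frac{\omega_i(u)}{\kappa+|g_u(v_i)|}\Big\}\le2C\sum_i\big[\phi(g_{u+h}(v_i))-\phi(g_{u-h}(v_i))\big].$$
On $I$ we have $|\phi(g_u(v_i))|\le\log(1+1/h)$. By (A.2), $\int_Ie\le Ch\log(2+1/h)$.

*Step 3. (The outer ranges.)* For $u\in I^+$ we have $g_u\ge-\kappa$ on $\Delta$ and $\|g_u\|_\Delta>\kappa/h$. So $P_l(g_u\le0)\le Ch$ by (C.2). Letting $u$ decrease to $u^+=\inf I^+$ shows that $P_l(F_\beta(y|X)>u^+)\le Ch$.

If $F_\beta(y|x)\le u^+<u$ and $x\in S_{u,y}$, then $|r_u(x)|\ge u-u^+$ by (B.4). Markov's inequality gives
$$e(u)\le Ch+\min\{1,Ch/(u-u^+)\},$$
which integrates to at most $Ch\log(2+1/h)$. The range $I^-$ is symmetric. This proves (C.1).

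*Step 4. (Part (3).)* Write
$$\widehat F_{\langle0|1\rangle}-F_{\langle0|1\rangle}=\int(\widehat F_{Y|X}-F_{Y|X})\,dG+\int\widehat F_{Y|X}\,d(\widehat G-G). \tag{C.3}$$
Part (2) and Condition O bound the first term. The function $\widehat F_{Y|X}(y|\cdot)$ is an average of indicators of half-spaces $H$, so the second term is at most $\sup_H|\widehat G(H)-G(H)|$ in absolute value. This is at most $C\sqrt{t/n_1}$ with probability at least $1-e^{-t}$. ∎

## Appendix D. Proof of Theorems 3.2 and 3.3

The second term of (C.3) has expected supremum $O(n^{-1/2})$. For lower bounds of larger order, it therefore suffices to study $P\widehat F_{Y|X}(0|\cdot)$.

### D.1. Proof of Theorem 3.2

The upper bounds follow by integrating Theorem 3.1(3) over $t$. The lower bound in part (1) is the usual bound for estimating a Bernoulli probability, since outcomes independent of $X$ belong to the model.

For part (2), let $v$ be a vertex of $\mathcal X$ that is not an atom. Take $\beta(u)=(Q(u),0,\dots,0)'$, where
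$$Q(u)=u-2\ \ (u\le1/2),\qquad Q(1/2+s)=e^{-1/s}\ \ (0<s<1/2).$$
The corresponding distribution function $F$ is absolutely continuous. It equals $1/2$ on $[-3/2,0]$, and it equals $1/2+1/\log(1/y)$ on $(0,e^{-2})$. Here $R_u(x)=F(x'\widehat\beta(u))$.

*Step 1. (A deterministic bound.)* We show that there are $\iota,c>0$ such that, for each fixed $A$ and all small enough $\tau$, the conditions
$$\sup_u\|z_u\|\le A\tau,\qquad\|z_{1/2+s}+\tau v\|\le\iota\tau\ \text{ for }s\in[\tau^{0.9},\tau^{0.6}] \tag{D.1}$$
imply $P\widehat F_{Y|X}(0|\cdot)\ge1/2+c\tau\log(1/\tau)$. All $o(\cdot)$ terms refer to $\tau\to0$ and are uniform in $s$.

Fix $u=1/2+s$ with $s$ as in (D.1). Put $q(x)=x'\widehat\beta(u)$ and $N=\{q\le0\}$. On $N$ we have $r_u\le-s$, so $P(N)\le\chi A\tau/s=o(1)$. Every limit point of $q/\max_{\mathcal X}|q|$ is therefore nonnegative on the support of $P$, and hence on $\mathcal X$. It follows that $q^*=\max_{\mathcal X}q>0$, and that $\vartheta=q/q^*$ satisfies
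$$-o(1)\le\vartheta\le1,\qquad P\vartheta\ge c,\qquad P(\vartheta\ge c)\ge c.$$
Since $P|r_u|\le\chi A\tau$, the last inequality gives $F(cq^*)\le u+o(s)$. Consequently $0<\sigma:=1/\log(1/q^*)\le2s$, and $\sigma^2=o(\tau)$.

Put $g=1/2+\sigma-R_u\ge0$. On $N$ we have $g=\sigma$. Off $N$,
$$g=\sigma-[\sigma^{-1}+\log(1/\vartheta)]^{-1}.$$
This is an increasing function of $\log(1/\vartheta)$ that vanishes at zero and has Lipschitz constant $\sigma^2$. By (D.1),
$$\|P[gX]-(\sigma-s)P[X]-\tau v\|\le\iota\tau .$$
We apply three linear functions to this relation.

First apply $\vartheta$. Since $P[g\vartheta]\le\sigma^2$ and $\vartheta(v)\ge-o(1)$, we get $\sigma-s\le C\iota\tau$. Next apply a fixed linear function $\ell\ge0$ on $\mathcal X$ that vanishes only at $v$. Since $P[g\ell]\ge0$ and $P\ell>0$, we get $|\sigma-s|+P[g\ell]\le C\iota\tau$. Finally, the first coordinate gives $Pg\ge\tau-C\iota\tau$.

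Because $v$ is not an atom, $P_l\ell>0$ for every $l$. Hence $\min_{\Delta_l}g\le C\iota\tau$. On $\Delta_l\setminus N$,
$$g\le\min_{\Delta_l}g+\sigma^2\log\big((\max_{\Delta_l}\vartheta)/\vartheta\big),$$
and by (C.2) the logarithm has a bounded $P_l$-integral over this set. Therefore
$$\tau-C\iota\tau\le Pg\le\sigma P(N)+C\iota\tau+C\sigma^2 .$$
These constants do not depend on $A$. For small $\iota$ we conclude that $P(N)\ge\tau/(4s)$. Integration over $s$ gives a contribution of at least $c\tau\log(1/\tau)$ to $P\widehat F_{Y|X}(0|\cdot)$.

Now let $h=C_1A\tau$ and $u\in(h,1/2-h)$. Lemma B.2 gives $\|\delta_u\|\le Ch$, so $x'\widehat\beta(u)<0$ on $\mathcal X$. These indices contribute $1/2-2h$, and the claim follows.

*Step 2. (Correct specification.)* Let $Y=Q(U)$ be independent of $X$, and let $\tau=n^{-1/2}$. Lemmas C.1 and B.3 give $\sup_u\|\sqrt nz_u+B_n(u)\|\to_{\mathbb P}0$. The process $B$ is continuous and $B(1/2)$ is nondegenerate. So, for large $A$, (D.1) holds with probability bounded away from zero. The expected error is at least $cn^{-1/2}\log n$.

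*Step 3. (Misspecification.)* Let $Y=Q(U)$, where now
$$\mathbb P(U\le t\,|\,X=x)=t+2\tau\,x'\Sigma^{-1}v\,\min(t,1-t).$$
For small $\tau$ this defines a continuous conditional distribution, with $\eta\le C_2\tau$ and $\mathbb P(Y\le0)=1/2+O(\tau)$. By (B.1),
$$\big\|z_u+2\tau P[\min(R_u,1-R_u)XX']\Sigma^{-1}v\big\|\le\xi_n .$$
Suppose that $\xi_n\le\iota\tau/2$. Then $\sup_u\|z_u\|\le C\tau$, and Lemma C.1 gives $P|R_{1/2+s}-1/2|\le s+C\tau$. Hence (D.1) holds for small $\tau$.

Take $\tau=\bar\eta/C_2$. If $\bar\eta$ exceeds a large multiple of $n^{-1/2}$, then $\xi_n\le\iota\tau/2$ with probability at least $1/2$, and Step 1 gives the lower bound. Otherwise $\rho\asymp n^{-1/2}$, and Step 2 gives it. ∎

### D.2. Proof of Theorem 3.3

Let $m=2k$ and $u\in[1/3,2/3]$. Write the fitted polynomial as $q_u(w)=uw^m+\sum_{j=0}^ma_jw^j$. Then
$$r_u(w)=\operatorname{median}\Big\{-u,\ \sum_ja_jw^{j-m},\ 1-u\Big\},\qquad w\ne0.$$
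Lemmas B.1 and B.2 give $\max_j|a_j|=O_{\mathbb P}(n^{-1/2})$, so $P|r_u|\to_{\mathbb P}0$, both uniformly in $u$. By Lemma B.3, $\sqrt nz_u=-B_n(u)+o_{\mathbb P}(1)$. Put $\omega=\max_{j<m}|a_j|^{1/(m-j)}$, and work on the event that $|a_m|\le1/6$ and $\omega\le1$.

*Step 1. (A lower bound for $\omega$.)* Choose a nonzero polynomial $L$ of degree at most $k$ that is orthogonal to $w,\dots,w^k$ on $[-1,1]$. Put $\varphi(w)=w^kL(w)$ and $\tilde r(w)=\sum_{j>k}a_jw^{j-m}$. Then $P[\tilde r\varphi]=0$.

For $|w|<12\omega$, both $|r_u\varphi|$ and $|\tilde r\varphi|$ are at most $C\omega^k$. For $|w|\ge12\omega$, the sum inside the median is smaller than $1/3$ in absolute value, so
$$|(r_u-\tilde r)\varphi|\le C\sum_{j\le k}\omega^{m-j}|w|^{j-k}\le C\omega^k .$$
Hence $|P[r_u\varphi]|\le C\omega^k$. Since $\varphi$ has degree at most $m$, $P[r_u\varphi]$ is a fixed nonzero linear function of $z_u$. So $\omega\ge cn^{-1/m}$ with probability at least $1/2$, for all large $n$ and each $u\in[1/3,2/3]$.

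*Step 2. (Fitted values outside the conditional support.)* The polynomial $p(t)=\sum_{j<m}a_j\omega^{j-m}t^j$ has largest coefficient one in absolute value. By rescaling and compactness, for every $\varrho\le1$ we have $|p|\ge c\varrho^{m-1}$ on at least half of $[-\varrho,\varrho]$. Fix $\varrho$ so small that $c\varrho^{m-1}\ge2\varrho^m$. At the corresponding points $w=\omega t$ we have $|q_u(w)-uw^m|\ge w^m$. Thus
$$P(q_u(W)\le0)+P(q_u(W)\ge W^m)\ge c\omega . \tag{D.2}$$

*Step 3. (Symmetry.)* For $n>m$, almost surely the minimizer is unique for almost every $u$. To see this, note that the minimal value is concave in $u$, and that at its points of differentiability all minimizers share the same value of $\sum_iX_i'b$. An edge of the polytope of minimizers would have as its direction a polynomial $\prod_{i\in I}(w-W_i)$ with $|I|=m$. This would force $\sum_j\prod_{i\in I}(W_j-W_i)=0$, which has probability zero.

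The map $Y\mapsto W^m-Y$ preserves the law of the data and sends $q_u$ to $w^m-q_{1-u}$. So the two terms in (D.2) have the same expected integral over $[1/3,2/3]$. Hence $E[P\widehat F_{Y|X}(0|\cdot)]\ge cn^{-1/m}$, whereas $\mathbb P(Y\le0)=0$. ∎

## Appendix E. Proof of Theorems 4.1 and 4.2

### E.1. Reduction to a tail bound

Define $T_n(\varepsilon)=\sup_{y\in\mathcal Y}\int_{\bar u\le\varepsilon}G(S_{u,y})\,du$. Let $\phi_\varepsilon:[0,1]\to[0,1]$ be continuous, equal to one where $\bar u\ge\varepsilon$, and equal to zero where $\bar u\le\varepsilon/2$. Define $\bar Z_\varepsilon$ as $\bar Z$, with $Z(u,x)$ replaced by $\phi_\varepsilon(u)Z(u,x)$.

**Lemma E.1.** *Let Conditions QR, SM and EB hold. Suppose that $\bar Z_\varepsilon\to\bar Z$ uniformly on $\mathcal Y$ almost surely. Suppose also that, for the estimator and its bootstrap version,*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb P(\sqrt n\,T_n(\varepsilon)>\iota)=0\quad\text{for all }\iota>0. \tag{E.1}$$
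*Then untrimmed inference is valid on $\mathcal Y$.*

**Proof.** Fix $\varepsilon$ and allow either kind of weights. Define $Z_n$ as $Z$, with $B_n$ in place of $B$. The following statements hold uniformly over $x\in\mathcal X$ and over $u$ in compact subsets of $(0,1)$.

Lemmas B.2 and B.3(1) give $\delta_u=O_{\mathbb P}(n^{-1/2})$. Condition QR then gives $r_u(x)=x'\delta_u/x'\dot\beta(u)+o_{\mathbb P}(n^{-1/2})$, so $z_u=J(u)\delta_u+o_{\mathbb P}(n^{-1/2})$. By Lemma B.3(2),
$$\sqrt n\,r_u(x)=-Z_n(u,x)+o_{\mathbb P}(1).$$

Put $t=F_\beta(y|x)$. With probability tending to one, on the support of $\phi_\varepsilon$ the inequality $x'\widehat\beta(u)\le y$ is equivalent to $u+r_u(x)\le t$. This can differ from $u\le t$ only when $|u-t|=O_{\mathbb P}(n^{-1/2})$. By equicontinuity of $Z_n$, uniformly in $(y,x)$,
$$\sqrt n\int_0^1\phi_\varepsilon(u)\big[1\{x'\widehat\beta(u)\le y\}-1\{u\le t\}\big]du=\phi_\varepsilon(t)Z_n(t,x)+o_{\mathbb P}(1).$$
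The remaining part of the first term in (C.3) is bounded by $T_n(\varepsilon)$.

The same argument shows that $\sup_y\int_0^1G(S_{u,y})du\to_{\mathbb P}0$. The process $\sqrt{n_1}(\widehat G-G)$, indexed by half-spaces, is bounded in probability and asymptotically equicontinuous. By Markov's inequality in $u$, we may therefore replace $\widehat F_{Y|X}$ by $F_\beta$ in the second term of (C.3), at a cost $o_{\mathbb P}(n^{-1/2})$.

Thus $\sqrt n(\widehat F_{\langle0|1\rangle}-F_{\langle0|1\rangle})$ is within $\sqrt nT_n(\varepsilon)+o_{\mathbb P}(1)$ of a bounded linear map of $(B_n,\sqrt{n/n_1}\sqrt{n_1}(\widehat G-G))$. With unit weights this pair converges to $(B,\sqrt{s_1}\mathbb G_1)$. The two limits are independent under either sampling scheme, because $U$ is independent of $X$. The difference between the weighted and unweighted pairs converges conditionally to the same limit, by the exchangeable bootstrap theorem for Donsker classes (VW, Theorem 3.6.13).

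The image of the limit under the linear map is the tight, continuous Gaussian process $\bar Z_\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ in the bounded Lipschitz metric completes the proof. ∎

On a central region, $\bar Z_\varepsilon=\bar Z$ for small $\varepsilon$, so only (E.1) needs checking.

### E.2. Proof of Theorem 4.1

Apply Lemma B.3(1) with $a=1/4$. In case (a), for $\bar u\le\varepsilon\le c_0/2$, (B.4) gives $G(S_{u,y})\le2MP|r_u|/c_0$. By Lemma C.1, $T_n(\varepsilon)\le C\varepsilon\Lambda_nn^{-1/2}$, which proves (E.1).

In cases (b) and (c), Lemma C.1 gives
$$|r_u(x)|\le\chi\Lambda_nn^{-1/2}u_n^{1/4}/D(x). \tag{E.2}$$

In case (c) there is a second bound. For $\bar u\ge n^{-1/3}$, use Lemma B.2 with $h=C_1\Lambda_nn^{-1/2}$, which is at most $\bar u/2$ with probability tending to one. It gives $\|\delta_u\|\le Ch\bar u^{-A}$. By (B.3),
$$|x'\delta_u|\ge c\bar u^A\min(|r_u(x)|,\bar u/2)\ge c\bar u^{A+1}|r_u(x)|.$$
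For $\bar u<n^{-1/3}$, use $|r_u|\le1=n^{-1/2}u_n^{-3/2}$. Together, these give $|r_u(x)|\le C\Lambda_nn^{-1/2}u_n^{-2A-2}$ for all $u$.

Take a weighted geometric mean of this bound and (E.2), with weight $\gamma<1$ close to one on (E.2). In case (b), use (E.2) alone and set $\gamma=1$. In both cases,
$$|r_u(x)|\le C\Lambda_nn^{-1/2}u_n^{1/8}D(x)^{-\gamma},\qquad\int D^{-\gamma}dG<\infty .$$
By (B.4), the set $\{u:\bar u\le\varepsilon,\ x\in S_{u,y}\}$ has measure at most $2\sup_{\bar u\le\varepsilon}|r_u(x)|$. So $T_n(\varepsilon)\le C\Lambda_nn^{-1/2}\varepsilon^{1/8}$ with probability tending to one, which proves (E.1).

Finally, $Z(u,\cdot)$ is a ratio of linear functions with positive denominator, so it is quasi-linear. Also $P[Z(u,X)X]=B(u)$. Hence $|Z(u,x)|\le\chi\|B(u)\|/D(x)$. In case (c), we also have $|Z(u,x)|\le C\bar u^{-2A}\|B(u)\|$. Since $\sup_u\|B(u)\|/\bar u^{1/4}<\infty$ almost surely, the same interpolation bounds $|Z(u,x)|$ by a finite random multiple of $\bar u^{1/8}D(x)^{-\gamma}$. Thus $\bar Z$ is well defined and $\bar Z_\varepsilon\to\bar Z$ uniformly. ∎

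### E.3. Proof of Theorem 4.2(1)

We verify (E.1) for the lower tail. The upper tail is symmetric. Since $\mu$ is monotone and $E|Y|^p\ge c\int_0^1|\mu|^p$, we have $|\mu(u)|\le C\bar u^{-1/p}$.

Let $u\le\varepsilon\le c_0/2$ and $x\in S_{u,y}$. Then $R_u(x)\ge c_0$ and $x'\delta_u\ge x'[\beta(c_0)-\beta(c_0/2)]\ge c$. Markov's inequality and the first claim of Lemma B.2 give
$$P(S_{u,y})\le C\min\{u+\|z_u\|,\ \|z_u\|\|\delta_u\|\}.$$
The indices $u\le2n^{-1/3}$ therefore contribute $O_{\mathbb P}(n^{-2/3})$.

Cover the other indices by blocks $[t,2t]$, with $t=2^{-j}\varepsilon\ge n^{-1/3}$ and $j\ge1$. Since $p>1/3$, we can choose $a\in(0,1/2)$ with $\nu:=1+a-1/(2p)>0$. Put $h=C_1\Lambda_nn^{-1/2}(2t)^a$. With probability tending to one, $h\le t/2$ for all blocks. Lemma B.2 and (A.2) then give $\int_t^{2t}\|\delta_u\|du\le Cht^{-1/p}$. So a block contributes at most
$$C\min\{t^2,h^2t^{-1/p}\}\le Cht^{1-1/(2p)}\le C\Lambda_nn^{-1/2}t^{\nu}.$$
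The sum over blocks is at most $C\Lambda_nn^{-1/2}\varepsilon^\nu$. With Condition O, this proves (E.1). ∎

### E.4. Proof of Theorem 4.2(2)

Let $W$ be symmetric, with $\mathbb P(W=0)=1/2$ and $\mathbb P(0<|W|\le w)=w^{2/3}/2$ for $w\in[0,1]$. Fix $\alpha\in(3,1/p)$, and take the conditional quantile function
$$Q(u|w)=\log\frac u{1-u}+w^2(2^\alpha-u^{-\alpha}).$$
Condition QR holds, $E|Y|^p<\infty$, and $F_{Y|X}(0|x)=1/2$. The conditional density is continuous and at most $F_{Y|X}(1-F_{Y|X})$, so it is bounded and uniformly continuous.

Fix $\lambda\in(1/(\alpha+1),1/4)$. Consider any nonrandom sequence $u\in[n^{-\lambda},2n^{-\lambda}]$, and put $\sigma=(nu)^{-1/2}$. Then $\sigma^2u^{-\alpha}\to\infty$ and $\sigma^{2/3}/u\to0$, both at polynomial rates in $n$. Put $\omega=n^\iota\sigma$, with $\iota>0$ so small that $n^\iota\omega^{2/3}=o(u)$. Write $\delta_u=(a_0,a_1,a_2)'$.

*Step 1. (Most ranks are close to $u$.)* Lemma B.3(1), with $a$ close to $1/2$, gives $\|z_u\|=o_{\mathbb P}(u\omega)$. Lemma B.2 then gives $\|\delta_u\|=o_{\mathbb P}(\omega u^{-\alpha})$. Hence
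$$1+|a_1w+a_2w^2|=o_{\mathbb P}(1)\,\omega u^{-\alpha}|w|\quad\text{uniformly in }\omega\le|w|\le1 .$$
Also $\partial_tQ(t|w)\ge cw^2u^{-\alpha-1}$ for $t\in[u/2,2u]$. So, with probability tending to one, for all $|w|\ge\omega$,
$$a_0\le1\Rightarrow r_u(w)\le\frac{u\omega}{2|w|},\qquad a_0\ge-1\Rightarrow r_u(w)\ge-\frac{u\omega}{2|w|}.$$

Now $P[\min(1,\omega/|W|)1\{W\ne0\}]\le C\omega^{2/3}$, and $|Pr_u|\le\|z_u\|$. So $a_0\le1$ implies $r_u(0)\ge-C\omega^{2/3}$, and $a_0\ge-1$ implies $r_u(0)\le C\omega^{2/3}$. On the other hand, the logistic form of $Q(\cdot|0)$ shows that $a_0<-1$ would give $r_u(0)\le-u/2$, and that $a_0>1$ would give $r_u(0)\ge u$. Since $\omega^{2/3}=o(u)$, we conclude that, with probability tending to one,
$$|a_0|\le1,\qquad P|r_u|\le C\omega^{2/3},\qquad R_u(w)\in[u/2,2u]\ \text{ for }|w|\ge\omega .$$

*Step 2. (The slope error is not small.)* Lemma B.3(2) now gives $\sqrt nz_u=-B_n(u)+o_{\mathbb P}(\sqrt u)$. By the Lindeberg theorem,
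$$P[r_uW]/(u\sigma)\rightsquigarrow N(0,EW^2).$$
The fitted values at $w$ and $-w$ differ by $2a_1w$, while $Q(\cdot|w)=Q(\cdot|-w)$. So $|r_u(w)-r_u(-w)|\le C|a_1|u^{\alpha+1}/|w|$ for $|w|\ge\omega$. By symmetry of $W$,
$$|P[r_uW]|\le\omega^{5/3}+C|a_1|u^{\alpha+1},\qquad\omega^{5/3}=o(u\sigma).$$
Hence, for each $\nu>0$, there is $\kappa>0$ such that $|a_1|\ge\kappa\sigma u^{-\alpha}$ with probability at least $1-\nu$ for large $n$.

*Step 3. (Conclusion.)* Let $w$ have the sign of $a_1$, with $|w|\in[\kappa\sigma/8,\kappa\sigma/4]$. On the event of Step 2, and when $|a_0|\le1$ and $|a_2|\le u^{-\alpha}$, the fitted value at $w$ is at least
$$\log u-1+\kappa^2\sigma^2u^{-\alpha}/16,$$
which is positive for large $n$. So $P(S_{u,0})\ge c_\nu\sigma^{2/3}$ with probability at least $1-2\nu$, for some $c_\nu>0$.

The sequence $u$ was arbitrary, so this probability bound is uniform over $[n^{-\lambda},2n^{-\lambda}]$. By Fubini's theorem and Markov's inequality, with probability at least $1-4\nu$,
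$$\int_0^{1/4}P(S_{u,0})\,du\ge c_\nu'\,n^{-(1+2\lambda)/3}.$$
The exponent satisfies $(1+2\lambda)/3<1/2$, and this integral enters the error at $y=0$ with a negative sign.

The indices in $[1/4,3/4]$ contribute $O_{\mathbb P}(n^{-1/2})$, by the proof of Lemma E.1. So do those above $3/4$, by the argument of Section E.3, because $\mu$ grows only logarithmically there. The second term of (C.3) is also $O_{\mathbb P}(n^{-1/2})$. Since $\nu$ is arbitrary, the result follows. ∎
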